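\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\Mmax}{M_{\max}}
\newcommand{\Mmin}{M_{\min}}
\newcommand{\aT}{$(\mathfrak{T})$}
\newcommand{\aL}{$(\mathfrak{L})$}
\newcommand{\aO}{$(\mathfrak{O})$}

\begin{document}

\title{When Do Predictive Ranks Certify a Particle Filter?\\
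Error Bounds without Mixing for Observable Lipschitz Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle filter can be assessed online by ranking each observation among fictitious observations drawn from the filter. It is known that an accurate filter produces nearly uniform ranks. We ask the converse: is a filter that passes the rank test accurate? We study the bootstrap filter in correctly specified models with Lipschitz dynamics, two-sided Gaussian bounds on the transition densities, Lipschitz sensors in Gaussian noise, and an observability condition. The signal may be unstable and time-varying, and the filter may lose track. When each observation determines the state up to noise, we prove that the marginal ranks in a window of length of order $\log M$ certify a filter with $M$ particles: its mean square error on the event of acceptance is at most $M^{-1+o(1)}$, uniformly in time. For partially observed models, we prove that no test based on these ranks gives such a guarantee uniformly over the class. We then show that ranking the values of the predictive density restores the guarantee for the whole class, with a bound that is $M^{-1}$ up to logarithmic factors. Both positive results yield time-uniform error bounds for rank-based adaptation of the number of particles, valid whenever that number is below its ceiling.
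\end{abstract}

\begin{IEEEkeywords}
Particle filtering, convergence assessment, rank statistics, observability, time-uniform error bounds, adaptive complexity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}

The error of a particle filter \cite{Gordon93} cannot be computed, because the optimal filter is unknown. Elvira, M\'iguez and Djuri\'c \cite{Elvira17}, building on \cite{Djuric10}, proposed to monitor it through the observations. At each time the filter generates $K$ fictitious observations, and the rank of the actual observation among them is recorded. The ranks in a window of length $W$ are tested for uniformity, and the number of particles is increased if the test fails. Vector observations are ranked one coordinate at a time.

The analysis in \cite{Elvira17} shows that the ranks become uniform as the filter converges. The user of the test relies on the opposite implication, and whether it holds is the first of two open questions listed in \cite[Section 4]{Elvira21}. That paper proves that the predictive density of the observations is exact if the rank is uniform for every $K$ \emph{conditionally on the past}. A run of the filter supplies one rank from each conditional law, so the test cannot check this hypothesis. It checks a histogram over time, and flat histograms can be produced by poor forecasts \cite{Hamill01}. A related question is left open in \cite[Section IV-E]{Elvira17}, whose authors expect that accuracy of the marginal predictive laws over a period of time entails accuracy of the joint law.

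Time-uniform bounds that hold without any test are available under strong mixing \cite{DelMoral01}, also when the number of particles is adapted \cite{Elvira21}. Extensions to noncompact spaces use ergodicity and tightness \cite{vanHandel09} or Lyapunov conditions \cite{Whiteley13,Lyapunov26}, or concern the asymptotic variance \cite{Douc14}. High-probability bounds over whole trajectories of finite length are given in \cite{Gerber25,DelMoral26}. An online test, however, is most needed where the filter can lose track, so that no unconditional time-uniform bound exists.

Other diagnostics include variance estimators \cite{Lee18}, which are justified as the number of particles grows at a fixed horizon, and divergence estimators \cite{Cusumano16}, which need a reference sampler or simulated data. In \cite{Hu08} the particles are redrawn when the estimated predictive density of the observation falls below a threshold, which has to be chosen for the model.

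\subsection{Contributions}

We settle the converse question for correctly specified, observable models with Lipschitz coefficients, nondegenerate process noise of Gaussian type and Gaussian observation noise. No mixing, ergodicity, compactness or time homogeneity is assumed.
\begin{itemize}
\item If each observation determines the state up to noise, the marginal rank test of \cite{Elvira17} is sound. It rarely accepts a filter whose error exceeds the Monte Carlo rate by more than a subpolynomial factor (Theorem \ref{thMain}(a)). The bound covers the state distribution, holds at every time, and needs only a fixed $K$ and a logarithmic window. It also confirms the expectation of \cite{Elvira17} on marginals for these models (Corollary \ref{coMarg}).
\item With partial observations the same ranks can be deceived. For every $K$ and every test on the ranks in a window, we construct a model in the class where a filter that has lost track passes with probability bounded away from zero (Theorem \ref{thCounter}). The model depends on the test and on the number of particles $M$, and the window may be as long as $M^{1/9}$.
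\item A change in the ordering removes this defect. If observations are ranked by their predictive density, the test is sound for the whole class, with only a polylogarithmic loss in the rate (Theorem \ref{thMain}(b)). This ordering goes back to Box \cite{Box80} and is used in forecast evaluation \cite{Knuppel22}. The guarantee for it is what we add.
\item In both positive cases, the adaptive algorithm obeys a time-uniform error bound on the event that it is using fewer than its maximum number of particles (Theorem \ref{thLoop}).
\end{itemize}
To our knowledge, these are the first error bounds for a particle filter that are deduced from the realized outcome of a rank test.

The proofs draw on known ideas. Forgetting is obtained from two conditionally independent copies of the signal and local lower bounds on the kernel, in the spirit of \cite{Kleptsyna08,Douc10}. The short-horizon analysis combines conditional sequential Monte Carlo \cite{Andrieu10,Huggins19} with the chain rule for relative entropy, used in filtering in \cite{Clark99}. The main new step is a bound on the width of the particle cloud that remains valid after track is lost. It converts ranks, which carry no scale, into distances.

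\subsection{Organization of the paper}

Section \ref{sPF} describes the filter and the rank statistics. Section \ref{sMain} states the assumptions and the main theorem, and Section \ref{sLoop} applies it to the adaptive algorithm. Section \ref{sCounter} presents the negative result and Section \ref{sConc} concludes. The longer proofs are in Appendices \ref{apMain} and \ref{apCounter}.

\section{Particle filtering and predictive ranks}\label{sPF}

\subsection{State space models}

The signal $X_t\in\Real^{d_x}$ and the observations $Y_t\in\Real^{d_y}$ satisfy
\begin{equation}
X_0=x_0,\qquad X_t\sim\tau_t(X_{t-1},\cdot),\qquad Y_t=h_t(X_t)+V_t,\qquad t\ge1 .
\end{equation}
Here $\tau_t$ is a transition density and the $V_t$ are independent standard Gaussian vectors, independent of the signal. The point $x_0$ is fixed, so $\tau_1(x_0,\cdot)$ serves as the prior. We write $g_t(y,x)$ for the density of $Y_t$ given $X_t=x$, and we call $h_t(x)$ the \emph{output} of $x$.

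Let $\xi_t$ and $p_t$ be the densities of $X_t$ and $Y_t$ given $Y_{1:t-1}$, and let $\pi_t$ be the law of $X_t$ given $Y_{1:t}$. We write $(f,\pi)=\int f\,d\pi$, $|\cdot|$ for the Euclidean norm, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for the total variation distance, and $\KL$ for relative entropy.

\subsection{The bootstrap filter}

Let $\mF_t$ be generated by $Y_{1:t-1}$ and by all random draws that the algorithm makes before time $t$. The number of particles $M_t$ may be any $\mF_t$-measurable integer in $[1,\Mmax]$, where $\Mmax\ge3$. We put
\[
\lambda=\log\Mmax .
\]

\begin{algo}\label{alBF}
Start from $\hat\xi_1=\tau_1(x_0,\cdot)$. At each time $t\ge1$:
\begin{enumerate}
\item Draw $x_t^{(1)},\dots,x_t^{(M_t)}$ independently from the mixture $\hat\xi_t$. The chosen mixture component identifies the \emph{parent} of each particle.
\item Set $\hat p_t(y)=M_t^{-1}\sum_m g_t(y,x_t^{(m)})$ and draw fictitious observations $\tilde y_t^{(1)},\dots,\tilde y_t^{(K)}$ independently from $\hat p_t$.
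\item Compute normalized weights $w_t^{(m)}\propto g_t(Y_t,x_t^{(m)})$. Set $\hat\pi_t=\sum_m w_t^{(m)}\delta_{x_t^{(m)}}$ and $\hat\xi_{t+1}=\sum_m w_t^{(m)}\tau_{t+1}(x_t^{(m)},\cdot)$.
\end{enumerate}
\end{algo}

This is the bootstrap filter with multinomial resampling. Fix a Borel function $f:\Real^{d_x}\to[0,1]$. We measure the error by
\begin{equation}\label{eqErr}
e_t=\max\Big\{\|\hat\xi_t-\xi_t\|,\ \|\hat p_t-p_t\|,\ |(f,\hat\pi_t)-(f,\pi_t)|\Big\}\le1 .
\end{equation}

\subsection{Rank statistics}

The \emph{marginal ranks} of \cite{Elvira17} and the \emph{density rank} are, respectively,
\begin{equation}
A_{t,i}=\#\{k:\tilde y_{t,i}^{(k)}<Y_{t,i}\},\quad i=1,\dots,d_y,
\qquad\text{and}\qquad
A_t^*=\#\{k:\hat p_t(\tilde y_t^{(k)})<\hat p_t(Y_t)\}.
\end{equation}
If $Y_t$ were drawn from $\hat p_t$, each of them would be uniform on $\{0,\dots,K\}$. Ties have probability zero because $\hat p_t$ is analytic and not constant. Computing $A_t^*$ takes $O(KM_t)$ operations.

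For marginal ranks, we say that time $t$ is a \emph{miss} if $A_{t,i}\in\{0,K\}$ for some $i$. For density ranks, it is a miss if $A_t^*=0$. When the ranks are uniform, a miss has probability at most
\begin{equation}
\theta_0=\frac{2d_y}{K+1}\quad\text{(marginal ranks)},\qquad
\theta_0=\frac{1}{K+1}\quad\text{(density ranks)}.
\end{equation}

\section{A converse convergence result}\label{sMain}

We assume that there are a constant $L\ge1$, an integer $r\ge1$ and maps $a_t:\Real^{d_x}\to\Real^{d_x}$ with the following properties.
\begin{itemize}
\item[\aL] The maps $a_t$ and $h_t$ are $L$-Lipschitz for every $t$.
\item[\aT] For all $t$, $x$ and $x'$,
\[
L^{-1}\exp\big(-L|x'-a_t(x)|^2\big)\le\tau_t(x,x')\le L\exp\big(-|x'-a_t(x)|^2/L\big).
\]
\item[\aO] For every $t\ge r$ and any two sequences $x_{t-r+1:t}$ and $x'_{t-r+1:t}$,
\[
|x_t-x'_t|\le L\Big(1+\sum_{j=t-r+1}^{t}|h_j(x_j)-h_j(x'_j)|
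+\sum_{j=t-r+2}^{t}\big(|x_j-a_j(x_{j-1})|+|x'_j-a_j(x'_{j-1})|\big)\Big).
\]
\end{itemize}
We call $x_j-a_j(x_{j-1})$ the \emph{increment} of a sequence at time $j$, and $Y_j-h_j(x_j)$ its \emph{residual}.

\begin{remark}
Assumption \aO\ says that $r$ consecutive outputs determine the state up to noise. For $r=1$ it reads $|x-x'|\le L(1+|h_t(x)-h_t(x')|)$ and places no restriction on the dynamics. It also holds, with $r\le d_x$, for every observable linear system and for bounded perturbations of such a system. Assumption \aT\ holds for additive nondegenerate Gaussian noise, and for regularly sampled diffusions with Lipschitz drift and constant nondegenerate diffusion matrix \cite{Delarue10}.
\end{remark}

\begin{remark}\label{rmLost}
These assumptions do not make the filter accurate uniformly in time. In the scalar model with $a_t(x)=2x$, $h_t(x)=x$ and standard Gaussian increments, the distance from the signal to the particles tends to infinity almost surely, for any fixed number of particles. This is shown in Step 2 of Appendix \ref{apCounter}.
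\end{remark}

\begin{theorem}\label{thMain}
Assume \aL, \aT\ and \aO. Let $t_0\ge0$, $W\ge1$, $t\ge t_0+W$ and $1\le M\le\Mmax$. Let $\mA$ be the event that the window $I=\{t_0+1,\dots,t_0+W\}$ contains at most $\theta W$ misses and that $M_j\ge M$ for $t_0<j\le t$. Then
\begin{equation}\label{eqMain}
\E\big[\one_{\mA}\,e_t^2\big]\le\Gamma\Big(\frac{t-t_0}{M}+e^{-cW}\Big)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] marginal ranks, $r=1$ and $\theta<1/2$, with $\Gamma=\exp(C\sqrt{\lambda})$;
\item[(b)] density ranks, any $r$ and $\theta<1/r$, with $\Gamma=C\lambda^{C}$.
\end{itemize}
The constants $C,c>0$ depend only on $L$, $r$, $d_x$, $d_y$, $K$ and $\theta$.
\end{theorem}

The proof is given in Appendix \ref{apMain}.

Suppose that $\Mmax$ is at most a fixed power of $M$, and take $W=\lceil c^{-1}\log M\rceil$ and $t=t_0+W$. By Markov's inequality,
\[
\Pp(\mA,\ e_t>\epsilon)\le\epsilon^{-2}M^{-1+o(1)},
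\]
uniformly in $t_0$ and over all models with the given constants. The number of particles used before the window may have been as small as one.

The mechanism is as follows. The particle cloud typically has diameter $O(\lambda)$, wherever the signal is. A few consecutive times without a miss then force the density $\hat\xi_s$ to be not too small at the true state. From such a time onwards, the data can be treated, at a controlled cost, as if the signal had been drawn from $\hat\xi_s$ itself.

Theorem \ref{thMain} is useful only if a good filter does pass the test. Let $\delta_j=\|\hat p_j-p_j\|$ for density ranks. For marginal ranks, let $\delta_j$ be the sum over the coordinates of the total variation distances between the marginals of $\hat p_j$ and $p_j$.

\begin{proposition}\label{prComplete}
For every $\epsilon>0$, the number of misses in $I$ exceeds $(\theta_0+\epsilon)W+\sum_{j\in I}\delta_j$ with probability at most $e^{-2\epsilon^2W}$.
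\end{proposition}

\begin{proof}
Given $\mF_j$ and the particles at time $j$, the observation $Y_j$ has density $p_j$ and is independent of the fictitious observations. The conditional probability of a miss is therefore at most $\theta_0+\delta_j$. Apply the Azuma--Hoeffding inequality.
\end{proof}

A threshold $\theta>\theta_0$ that meets the conditions of Theorem \ref{thMain} exists when $K\ge4d_y$ in case (a), and when $K\ge r$ in case (b). In particular, $K$ need not grow with the desired accuracy.

Combining the two results shows that rough accuracy of the marginals over a window forces fine accuracy of the joint law.

\begin{corollary}\label{coMarg}
Assume \aL, \aT\ and \aO\ with $r=1$, and let $M_j\ge M$ on $I$. Let $\delta_j$ be the sum of the marginal errors, and let $\mA'$ be the event that $W^{-1}\sum_{j\in I}\delta_j\le1/4$. Then
\[
\E\big[\one_{\mA'}\,e_{t_0+W}^2\big]\le\exp(C\sqrt\lambda)\big(W/M+e^{-cW}\big).
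\]
\end{corollary}

\begin{proof}
For the purpose of the proof, draw $K=32d_y$ fictitious observations at each time, so that $\theta_0<1/16$. Apply Proposition \ref{prComplete} with $\epsilon=1/16$ and Theorem \ref{thMain}(a) with $\theta=3/8$.
\end{proof}

\section{Online adaptation of the number of particles}\label{sLoop}

We now close the loop as in \cite{Elvira17}. Time is divided into blocks of length $W$. The number of particles is constant on each block and lies in $[\Mmin,\Mmax]$. At the end of a block, Pearson's statistic
\[
\chi^2=\sum_{k=0}^K\frac{(O_k-\bar O)^2}{\bar O},\qquad \bar O=\frac{W}{K+1},
\]
is computed from the counts $O_k$ of the ranks, separately for each coordinate when marginal ranks are used. If one of these statistics exceeds a fixed critical value $\chi_*^2$, the block is rejected and the number of particles is doubled, up to the ceiling $\Mmax$. Otherwise the block is accepted, and the next number of particles may be chosen by any rule.

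\begin{theorem}\label{thLoop}
Assume \aL, \aT\ and \aO. Use either marginal ranks with $r=1$ and $K\ge4d_y$, or density ranks with $K\ge r$. Then
\[
\sup_{t\ge1}\E\big[\one_{\{M_t<\Mmax\}}\,e_t^2\big]\le\Gamma\Big(\frac{W}{\Mmin}+e^{-cW}\Big),
\]
where $\Gamma$ has the form given in the corresponding case of Theorem \ref{thMain}. The constants depend only on $L$, $r$, $d_x$, $d_y$, $K$ and $\chi_*^2$.
\end{theorem}

\begin{proof}
Fix $\theta>\theta_0$ that is admissible in Theorem \ref{thMain}. In an accepted block, every count is at most $\bar O+(\chi_*^2\bar O)^{1/2}$. Such a block has at most $\theta W$ misses once $W$ exceeds a constant, and for smaller $W$ the claim is trivial.

Let $J=\lceil\log_2(\Mmax/\Mmin)\rceil\le C\lambda$. After $J$ consecutive rejections the ceiling is reached. Hence, if $t>JW$ and $M_t<\Mmax$, one of the $J$ blocks preceding that of $t$ was accepted. Apply Theorem \ref{thMain} to each of these blocks, with $t-t_0\le(J+1)W$, and absorb the factor $J(J+1)$ into $\Gamma$. For $t\le JW$, apply Lemma \ref{lmShort} of Appendix \ref{apMain} with $s=1$.
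\end{proof}

The algorithm thus reports its own failures: with high probability, it is either accurate or at its ceiling. The theorem does not say that adding particles recovers a lost track.

\section{A partially observed example}\label{sCounter}

The restriction $r=1$ in Theorem \ref{thMain}(a) cannot simply be dropped, even for scalar observations. Replacing the histogram test by a test of independence, or by any other function of the ranks in the window, does not help.

\begin{theorem}\label{thCounter}
For every $K\ge1$ there are constants $L$ and $M_0$ with the following property. Let $M\ge M_0$ and $1\le W\le M^{1/9}$, and let $\mT\subset\{0,\dots,K\}^W$ contain at least half of all sequences. Then there are a time $t$ and a model with $d_x=3$, $d_y=1$ and standard Gaussian increments, satisfying \aL, \aT\ and \aO\ with this $L$ and $r=3$, for which the filter with $M$ particles has
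\[
\Pp\Big((A_{t-W+1,1},\dots,A_{t,1})\in\mT,\ \ \|\hat p_t-p_t\|\ge\tfrac1{25}\Big)\ge\tfrac1{25}.
\]
\end{theorem}

The construction is given in Appendix \ref{apCounter}. After track is lost, selection repeatedly splits the cloud along unobserved coordinates. The dynamics then place the resulting clusters on both sides of the next observation, in proportions that imitate uniform ranks. The observation lies in a gap of $\hat p_t$, which its position among the fictitious observations does not reveal. The density rank does reveal it, and Theorem \ref{thMain}(b) applies to these same models.

\section{Conclusions}\label{sConc}

For the observable Lipschitz models considered here, the outcome of a rank test bounds the error of a bootstrap filter at nearly the Monte Carlo rate, uniformly in time and without mixing. Marginal ranks suffice when each observation determines the state up to noise. They can fail with partial observations, whereas density ranks remain sound.

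The results require a correct model and globally Lipschitz coefficients. They therefore do not apply as they stand to the Lorenz system simulated in \cite{Elvira17}, whose drift is quadratic. We have not optimized the constants, and we make no claim that they behave well in high dimension.

\appendices

\section{Proof of Theorem \ref{thMain}}\label{apMain}

Constants $C,c>0$ may change from line to line. They depend on the parameters listed in the theorem and on auxiliary numbers $\eta$ and $R$, which are eventually chosen as functions of those parameters. Note that $\lambda\ge1$.

Replacing $M_j$ by $\max(M_j,M)$ for $j>t_0$ does not change the run up to time $t$ on $\mA$. We may therefore assume that $M_j\ge M$ for all $j>t_0$.

Let $\mG_j$ be generated by $\mF_j$, by $X_{1:j}$, and by the particles at time $j$ with their parents. It is trivial for $j\le0$. Given $\mG_j$, the vector $V_j$ is standard Gaussian. Let $D_j$ be the diameter of the set of particles at time $j$.

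For an integrable function $\nu\ge0$, let $\Pp_\nu$ be the measure under which $X_s$ has density $\nu$ and the model runs from time $s$ onwards. Its total mass is $\int\nu$, and $\E_\nu$ denotes integration with respect to it. The \emph{exact filter from $\nu$} is the triple $(\xi_j^\nu,p_j^\nu,\pi_j^\nu)$ obtained from the normalized prior $\nu/\int\nu$. Distances between such triples are measured as in \eqref{eqErr}.

\subsection{Contact with the signal implies accuracy}

\begin{lemma}\label{lmForget}
Let $\nu$ be a probability density and let $0\le\zeta\le\nu$ with $\int\zeta>0$. The distance at time $t\ge s$ between the exact filters from $\zeta$ and from $\nu$ has $\Pp_\zeta$-integral at most $Ce^{-c(t-s)}$.
\end{lemma}

\begin{proof}
Let $\mY$ stand for $Y_{s:t-1}$ or $Y_{s:t}$, and put $n=t-s$. We show that
\begin{equation}\label{eqBeta}
\E_\nu\big\|\Pp_\nu(X_t\in\cdot\mid X_s,\mY)-\Pp_\nu(X_t\in\cdot\mid\mY)\big\|\le Ce^{-cn}.
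\end{equation}
The law of $X_t$ given $\mY$ under the prior $\zeta$ is an average of its laws given $(X_s,\mY)$. Convexity and $\Pp_\zeta\le\Pp_\nu$ then give the claim for $\xi_t$ and $\pi_t$. The claim for $p_t$ follows from that for $\xi_t$.

Under $\Pp_\nu$, let $X'_{s:t}$ be a copy of $X_{s:t}$ that is conditionally independent of it given $\mY$. The left side of \eqref{eqBeta} is the expected distance between the laws of $(X_s,X_t)$ and $(X_s,X'_t)$ given $\mY$.

Condition further on the unordered pairs $\{X_j,X'_j\}$, whose two points are almost surely distinct. Let $\sigma_j=\pm1$ record whether $X_j$ is the lexicographically larger point. In the joint density, only the factors $\tau_j(X_{j-1},X_j)\tau_j(X'_{j-1},X'_j)$ depend on these signs, and the $j$th factor depends only on $\sigma_{j-1}\sigma_j$. Hence $\sigma_s$ and the products $\sigma_{j-1}\sigma_j$ are conditionally independent. The conditional mean of the $j$th product has modulus $|1-\varrho_j|/(1+\varrho_j)$, where
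\[
\varrho_j=\frac{\tau_j(X_{j-1},X'_j)\,\tau_j(X'_{j-1},X_j)}{\tau_j(X_{j-1},X_j)\,\tau_j(X'_{j-1},X'_j)} .
\]
Replacing $X_t$ by $X'_t$ reverses the sign of $\sigma_s\sigma_t$. So the left side of \eqref{eqBeta} is at most
\begin{equation}\label{eqProd}
\E_\nu\prod_{j=s+1}^t\frac{|1-\varrho_j|}{1+\varrho_j}.
\end{equation}

Call $j\in\{s+r,\dots,t\}$ \emph{regular} if both copies have residuals of norm at most $R$ at times $j-r,\dots,j-1$ and increments of norm at most $R$ at times $j-r+1,\dots,j$. At a regular time, \aO\ gives $|X_{j-1}-X'_{j-1}|\le C$, and then \aL\ and \aT\ give $1/C\le\varrho_j\le C$.

The pairs $(X,\mY)$ and $(X',\mY)$ have the same law. For each copy, every increment and residual exceeds $R$ with conditional probability at most $1/(16r)$, if $R$ is large. By the Azuma--Hoeffding inequality, each of these four sequences has at most $n/(8r)$ exceedances, except with probability $Ce^{-cn}$. An exceedance spoils at most $r$ times, so at least $n/2-r$ times are regular. Thus \eqref{eqProd} is at most $Ce^{-cn}$.
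\end{proof}

\begin{lemma}\label{lmShort}
Let $\nu$ be a mixture of densities $\tau_s(x,\cdot)$, with $x$ in a set of diameter at most $R\lambda$. Run Algorithm \ref{alBF} from $\hat\xi_s=\nu$, with $M\le M_j\le\Mmax$, on observations generated under $\Pp_\nu$. Its error $e_t^\nu$ relative to the exact filter from $\nu$ satisfies
\[
\E_\nu\big[(e_t^\nu)^2\big]\le C\lambda^{d_x+d_y}\,\frac{t-s+1}{M}.
\]
\end{lemma}

\begin{proof}
\emph{An auxiliary law.} Define $\Q$ as follows. The signal and the observations have law $\Pp_\nu$. At each time $j$, the particle with a uniformly chosen index is set equal to $X_j$, and for $j>s$ its parent is the previous such particle. The other $M_j-1$ particles are drawn from $\hat\xi_j$ as usual. The chosen indices are not recorded in $\mF_j$.

Suppose that, given $\mF_j$, the signal particle and its parent have the same law as an ordinary particle and its parent. This is true for $j=s$, where parents are disregarded. Then the particles at time $j$ are i.i.d.\ from $\hat\xi_j$, and the signal index is uniform given the particles. So $Y_j$ has conditional density $\hat p_j$, and the signal index has law $w_j$ given $\mF_{j+1}$. This proves the supposition at time $j+1$.

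Consequently, on $\mF_{t+1}$ the laws $\Q$ and $\Pp_\nu$ differ only in that $Y_j$ is drawn from $\hat p_j$ instead of $p_j^\nu$. On this $\sigma$-algebra,
\begin{equation}\label{eqQP}
\KL(\Q\,\|\,\Pp_\nu)=\sum_{j=s}^t\E_\Q\KL(\hat p_j\|p_j^\nu).
\end{equation}

\emph{One step.} Let $\mK_j(x;y,x')=g_j(y,x)\tau_{j+1}(x,x')\le L$, and let $\mu_j$ be the empirical measure of the particles at time $j$. The density $\mu_j\mK_j$ factorizes as $\hat p_j(y)\hat\xi_{j+1}(x')$, where $\hat\xi_{j+1}$ is computed with $Y_j=y$. The density $\xi_j^\nu\mK_j$ factorizes in the same way. Put $\rho_j=\hat\xi_j\mK_j$, which is the conditional mean of $\mu_j\mK_j$ given $\mF_j$, and $\ell_j=\E_\Q\KL(\mu_j\mK_j\|\rho_j)$. The chain rule and the data processing inequality give
\begin{align}
\E_\Q\big[\KL(\hat p_j\|p_j^\nu)+\KL(\hat\xi_{j+1}\|\xi_{j+1}^\nu)\big]
&=\E_\Q\KL(\mu_j\mK_j\|\xi_j^\nu\mK_j)\nonumber\\
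&=\ell_j+\E_\Q\KL(\rho_j\|\xi_j^\nu\mK_j)
\le\ell_j+\E_\Q\KL(\hat\xi_j\|\xi_j^\nu).\label{eqStep}
\end{align}

\emph{The sampling loss.} Let $Z=(Y_j,X_{j+1})$. Under $\Q$ it has density $\rho_j$ given $\mF_j$, and density $\mu_j\mK_j$ when the particles are also given. Jensen's inequality over the $M_j-1$ ordinary particles yields
\[
\ell_j=\E_\Q\log\frac{\mu_j\mK_j(Z)}{\rho_j(Z)}\le\E_\Q\log\Big(1+\frac{L}{M\rho_j(Z)}\Big).
\]
There is an $\mF_j$-measurable point $z_j$ such that $|Z-z_j|$ is at most $C\lambda$ plus a variable with uniformly Gaussian tails. For $j<s+r$, take one point of the set in the statement and propagate it through the maps $a_i$ and $h_j$. For $j\ge s+r$, choose measurably a sequence on the times $j-r,\dots,j-1$ that minimizes, to within $1$, the sum of the norms of its residuals and increments. By \aO, the distance from its endpoint to $X_{j-1}$ is at most $C$ times one plus the corresponding sum for the signal. Propagate this endpoint.

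Let $q(z)=\exp(-(|z-z_j|-b)^+)\le1$, where $b$ is a large multiple of $\lambda$. Since $1+u\le(1+qu)/q$ for $u\ge0$,
\[
\ell_j\le\frac LM\int q(z)\,dz+\E_\Q(|Z-z_j|-b)^+\le\frac{C\lambda^{d_x+d_y}}{M}.
\]

\emph{Conclusion.} Sum \eqref{eqStep} over $s\le j<t$, starting from $\hat\xi_s=\xi_s^\nu$. At time $t$, repeat the step with $X_{t+1}$ replaced by a Bernoulli variable with mean $f(X_t)$. The same bound on the loss applies, and the second term on the left of \eqref{eqStep} becomes the relative entropy between Bernoulli laws with means $(f,\hat\pi_t)$ and $(f,\pi_t^\nu)$. Using Pinsker's inequality, we find that both $\E_\Q[(e_t^\nu)^2]$ and \eqref{eqQP} are at most $C\lambda^{d_x+d_y}(t-s+1)/M$.

Finally, $d\Pp_\nu\le2\,d\Q+2(\sqrt{d\Pp_\nu}-\sqrt{d\Q})^2$, and the integral of the last square is at most $\KL(\Q\|\Pp_\nu)$. Since $e_t^\nu\le1$, the lemma follows.
\end{proof}

For $s\ge2$ and $0<\beta\le1$, define the \emph{contact} event
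\[
\mC_s(\beta)=\{\hat\xi_s(X_s)\ge\beta,\ D_{s-1}\le R\lambda\}.
\]

\begin{lemma}\label{lmContact}
For $t_0+2\le s\le t$,
\[
\E\big[\one_{\mC_s(\beta)}e_t^2\big]\le\frac C\beta\Big(\lambda^{d_x+d_y}\frac{t-s+1}{M}+e^{-c(t-s)}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $\mF_s$ and suppose that $D_{s-1}\le R\lambda$. Then $X_s$ has density $\xi_s\le L$. The conditional law restricted to $\mC_s(\beta)$ is $\Pp_\zeta$, where $\zeta=\xi_s\one_{\{\hat\xi_s\ge\beta\}}$, and we may assume $\int\zeta>0$. We have
\[
\zeta\le\xi_s\qquad\text{and}\qquad(\beta/L)\,\zeta\le\hat\xi_s .
\]
Compare the particle filter with the exact filter from $\hat\xi_s$, that filter with the one from $\zeta$, and the latter with the one from $\xi_s$. The first distance is controlled by Lemma \ref{lmShort}, because $\Pp_\zeta\le(L/\beta)\Pp_{\hat\xi_s}$. The other two are at most $1$ and are controlled by Lemma \ref{lmForget}.
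\end{proof}

\subsection{The width of the particle cloud}

Call a family of events $(\mB_j)$ \emph{$\eta$-rare} if the probability that more than $\eta W$ of those with $j\in I$ occur is at most $Ce^{-cW}$. A sufficient condition is
\begin{equation}\label{eqRare}
\mB_j\in\mG_{j+1}\quad\text{and}\quad\Pp(\mB_j\mid\mG_{j-r})\le\eta/2 .
\end{equation}
This follows from the Azuma--Hoeffding inequality on each residue class modulo $r+1$.

\begin{lemma}\label{lmDiam}
We have $\sup_j\E D_j\le C\lambda$. For each $\eta>0$ and all sufficiently large $R$, the events $\{D_j>R\lambda\}$ are $\eta$-rare.
\end{lemma}

\begin{proof}
Let $G_j$ be the diameter of the set of outputs of those particles at time $j$ that become parents. We first show that, for $0<\delta<1$,
\begin{equation}\label{eqG}
\E[G_j\mid\mG_j]\le(d_y+1)L\delta D_j+C_\delta\lambda .
\end{equation}

Condition on $\mG_j$ and put $z_m=h_j(x_j^{(m)})-h_j(x_j^{(1)})$, so that $|z_m|\le LD_j$. Up to a term that does not depend on $m$, the log-likelihood $\log g_j(y,x_j^{(m)})$ equals $y\cdot z_m+b_m$ for suitable numbers $b_m$. Let $\psi(y)=\max_m(y\cdot z_m+b_m)$ and $\epsilon=2\lambda+\log(1/\delta)$.

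Call $m$ \emph{competitive} if $Y_j\cdot z_m+b_m\ge\psi(Y_j)-\epsilon$. The other particles have total weight at most $\Mmax e^{-\epsilon}$. One of them becomes a parent with probability at most $\Mmax^2e^{-\epsilon}=\delta$, which contributes at most $\delta LD_j$ to \eqref{eqG}. If $m$ and $m'$ are competitive and $u$ is a coordinate vector, then
\[
\delta\,u\cdot(z_m-z_{m'})\le\psi(Y_j+\delta u)+\psi(Y_j-\delta u)-2\psi(Y_j)+2\epsilon .
\]
The function $\psi$ is $LD_j$-Lipschitz. By Gaussian integration by parts, its convolution with the law of $V_j$ has second derivative at most $LD_j$ in the direction $u$. The right side therefore has conditional mean at most $\delta^2LD_j+2\epsilon$. Dividing by $\delta$ and summing over the coordinates proves \eqref{eqG}.

Let $N_j$ be the largest norm of a particle increment at time $j$. By \aT, $\E[N_{j+1}\mid\mG_j]\le C\sqrt\lambda$. Define $H_j=1+(G_j+N_{j+1})/\lambda$ for $j\ge1$ and $H_j=1+N_1/\lambda$ for $j\le0$. The variable
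\[
\Lambda_j=\sum_{i=1}^r2^{-i}H_{j-i},\qquad j\ge1,
\]
is $\mG_j$-measurable, and $D_j\le C\lambda\Lambda_j$. For $j>r$, this follows from \aO\ applied to the ancestral lines of two parents at time $j-1$, and then from \aL. For $j\le r$, it follows by iterating $D_j\le LD_{j-1}+2N_j$ from $D_0=0$.

Since $\Lambda_{j+1}\le(H_j+\Lambda_j)/2$, a small enough $\delta$ in \eqref{eqG} gives
\[
\E[\Lambda_{j+1}\mid\mG_j]\le\tfrac34\Lambda_j+C_0 .
\]
Hence $\sup_j\E\Lambda_j\le C$, which proves the first claim.

For $R_1\ge1$, the conditional mean of $\Lambda_{j+1}+R_1$ is always at most $(1+C_0/R_1)(\Lambda_j+R_1)$. It is at most $\frac78(\Lambda_j+R_1)$ when $\Lambda_j>8C_0+R_1$. Dividing $\Lambda_j+R_1$ by the product of the preceding factors gives a supermartingale. So the probability that $\Lambda_j>8C_0+R_1$ at more than $\eta W$ times in $I$ is at most
\[
C(1+C_0/R_1)^W(7/8)^{\eta W}.
\]
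For large $R_1$ this is at most $Ce^{-cW}$.
\end{proof}

\subsection{Runs without a miss imply contact}

Fix $\eta>0$. In both cases of the theorem, time $j$ is declared \emph{bad} if
\begin{itemize}
\item[(i)] $D_j>R\lambda$, or
\item[(ii)] $|V_j|>R$ or $|X_{j+1}-a_{j+1}(X_j)|>R$.
\end{itemize}
For large $R$, both families are $\eta$-rare, by Lemma \ref{lmDiam} and \eqref{eqRare}. Each of the next two lemmas adds further families of bad events.

\begin{lemma}\label{lmMarg}
Let $r=1$ and use marginal ranks. There are three further $\eta$-rare families of bad events with the following property. If the times $j-2,j-1,j\ge1$ are not bad, and neither $j-1$ nor $j$ is a miss, then $\mC_{j+1}(\beta)$ occurs with $\beta=\exp(-C\sqrt\lambda)$.
\end{lemma}

\begin{proof}
Write $z_m=h_j(x_j^{(m)})$. Let $\bar z_j$ and $\hat z_j$ be the unweighted and weighted means of these outputs. Put $S_0=0$ and
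\[
U_j^2=\frac1{M_j}\sum_m|z_m-\bar z_j|^2,\qquad
S_j^2=\sum_mw_j^{(m)}|z_m-\hat z_j|^2,\qquad
\Delta_j^2=\frac1{M_j}\sum_m|z_m-h_j(X_j)|^2 .
\]
The weights decrease with $|Y_j-z_m|$, so weighting cannot increase the mean of $|Y_j-z_m|^2$. Therefore
\begin{equation}\label{eqPost}
\Big(\sum_mw_j^{(m)}|z_m-h_j(X_j)|^2\Big)^{1/2}\le\Delta_j+2|V_j| .
\end{equation}

Differentiating the weights shows that $S_j^2$ is the divergence of $\hat z_j$ as a function of $Y_j$, an identity due to Hatsell and Nolte \cite{Hatsell71}. Gaussian integration by parts gives $\E[S_j^2\mid\mG_j]=\E[V_j\cdot(\hat z_j-z)\mid\mG_j]$ for every $\mG_j$-measurable $z$. Taking first $z=z_1$, and then $z=h_j(X_j)$ with \eqref{eqPost}, we obtain
\[
\E[S_j^2\mid\mG_j]\le C\min(D_j,\,1+\Delta_j).
\]

Next, by \aO\ with $r=1$, two independently chosen parents at time $j-1$ have mean square distance at most $C(1+S_{j-1}^2)$. With \aL\ and \aT, this gives
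\[
\E[U_j^2\mid\mF_j,X_{1:j}]\le C(1+S_{j-1}^2).
\]
Also, $\E[|\tilde y_j^{(k)}-\bar z_j|^2\mid\mG_j]=U_j^2+d_y$. By Markov's inequality and \eqref{eqRare}, the families
\[
\{S_j^2>R\min(D_j,1+\Delta_j)\},\qquad
\{U_j>R(1+S_{j-1})\},\qquad
\{\max_k|\tilde y_j^{(k)}-\bar z_j|>R(1+U_j)\}
\]
are $\eta$-rare for large $R$. We declare them bad.

If a time $i$ is not a miss, each coordinate of $Y_i$ lies between the corresponding coordinates of two fictitious observations. If $i$ is also not bad, it follows that
\[
\Delta_i\le U_i+|\bar z_i-Y_i|+|V_i|\le C(1+S_{i-1}).
\]
Under the hypotheses of the lemma we thus obtain, in turn,
\[
S_{j-2}\le C\lambda^{1/2},\qquad\Delta_{j-1}\le C\lambda^{1/2},\qquad
S_{j-1}\le C\lambda^{1/4},\qquad\Delta_j\le C\lambda^{1/4}.
\]
Now \eqref{eqPost}, \aO, \aL\ and the failure of (ii) give $\sum_mw_j^{(m)}|X_{j+1}-a_{j+1}(x_j^{(m)})|^2\le C\sqrt\lambda$. The lower bound in \aT\ and Jensen's inequality yield $\hat\xi_{j+1}(X_{j+1})\ge\exp(-C\sqrt\lambda)$.
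\end{proof}

\begin{lemma}\label{lmDens}
Use density ranks. There are two further $\eta$-rare families of bad events with the following property. If $j\ge r$ and none of the times $j-r+1,\dots,j$ is bad or a miss, then $\mC_{j+1}(\beta)$ occurs with $\beta=c\lambda^{-C}$.
\end{lemma}

\begin{proof}
If $D_j\le R\lambda$, a fictitious observation lies in a $\mG_j$-measurable ball of radius $LR\lambda+R$ unless its noise exceeds $R$. Hence, for $u>0$,
\[
\Pp\big(\hat p_j(\tilde y_j^{(k)})<u\mid\mG_j\big)\le Cu\lambda^{d_y}+\Pp(|V_j|>R).
\]
Take $R$ large and then $u=c\lambda^{-d_y}$ with $c$ small. The events $\{D_j\le R\lambda,\ \min_k\hat p_j(\tilde y_j^{(k)})<u\}$ are then $\eta$-rare, and we declare them bad. At a time that is neither bad nor a miss, $\hat p_j(Y_j)\ge u$.

For $j\ge r$ and $b\ge1$, call a particle at time $j$ \emph{rough} if its ancestral line has a residual of norm greater than $b$ at one of the times $j-r+1,\dots,j$, or an increment of norm greater than $b$ at one of the times $j-r+2,\dots,j$. Let $\omega_j$ be the total weight of the rough particles, and put
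\[
\Omega_j=\omega_j\prod_{i=j-r+1}^j\hat p_i(Y_i).
\]
Condition on $\mG_{j-r+1}$ and on the entire signal and observation sequences. Integrate out the particles at times $j,j-1,\dots,j-r+2$, in that order. Each $M_i$ is fixed before the particles at time $i$ are drawn, so the usual unbiasedness calculation applies. The conditional mean of $\Omega_j$ equals
\[
\int\one_{\{\text{rough}\}}\prod_{i=j-r+1}^jg_i(Y_i,x_i)\;\mu_{j-r+1}(dx_{j-r+1})\prod_{i=j-r+2}^j\tau_i(x_{i-1},x_i)\,dx_i ,
\]
where $\mu_{j-r+1}$ is the empirical measure of the particles. This is at most $Ce^{-cb^2}$, by \aT\ and because $g_i(y,x)\le\exp(-|y-h_i(x)|^2/2)$.

Choose $b^2=C(1+\log\lambda)$ with $C$ large. By Markov's inequality and \eqref{eqRare}, the events $\{\Omega_j>u^r/2\}$ are $\eta$-rare. We declare them bad as well.

Under the hypotheses of the lemma, $\omega_j\le1/2$. For a particle $x$ that is not rough, apply \aO\ to its ancestral line and the signal. This gives $|x-X_j|\le Cb$, and hence $|X_{j+1}-a_{j+1}(x)|\le Cb$. By \aT,
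\[
\hat\xi_{j+1}(X_{j+1})\ge(2L)^{-1}e^{-Cb^2}\ge c\lambda^{-C}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
Put $\gamma=(1-2\theta)/4$ in case (a) and $\gamma=(1-r\theta)/4$ in case (b). Since $e_t\le1$, we may assume that $W$ exceeds any given constant. Outside an event of probability at most $Ce^{-cW}$, the window contains at most $5\eta W$ bad times.

Consider the indices $j\in I$ for which all the times required by Lemma \ref{lmMarg} or Lemma \ref{lmDens} lie in $I$. A miss excludes at most two of them in case (a) and at most $r$ in case (b). A bad time excludes at most $r+2$. Choose $\eta$ so that $5(r+2)\eta\le\gamma$.

On $\mA$, and outside the exceptional event, at least $3\gamma W-r-2$ indices $j$ then satisfy the hypotheses of the relevant lemma. For large $W$, the event $\mC_s(\beta)$ therefore occurs for at least $\gamma W$ values of $s$ in the range $t_0+2\le s\le t_0+(1-\gamma)W$. Summing over this range and using Lemma \ref{lmContact},
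\[
\E[\one_\mA e_t^2]\le Ce^{-cW}+\frac1{\gamma W}\sum_s\E\big[\one_{\mC_s(\beta)}e_t^2\big]
\le\frac{C\lambda^{d_x+d_y}}{\beta}\Big(\frac{t-t_0}{M}+e^{-cW}\Big).
\]
Substituting the two values of $\beta$ gives \eqref{eqMain}.
\end{proof}

\section{Proof of Theorem \ref{thCounter}}\label{apCounter}

Implicit constants in this appendix depend only on $K$. The vector of the first $K$ moments of the uniform law on $[0,1]$ is interior to the convex hull of the curve $(u,\dots,u^K)$, $0\le u\le1$, because a nonzero nonnegative polynomial has positive integral. Hence, for some $n\ge3$, a law $\kappa$ on $\{0,1/n,\dots,1\}$ has the same first $K$ moments. The $\kappa$-mixture of the binomial laws $\mathrm{Bin}(K,u)$ is then uniform on $\{0,\dots,K\}$.

\medskip
\emph{Step 1: the model.} Let $B=\sqrt{\log M}$ and write a state as $x=(v,z)\in\Real\times\Real^2$. Place $n$ equally spaced points on the circle $|z|=B$, and let $O_1,\dots,O_n$ be the discs of radius $B/n$ around them. The discs are at least $2B/n$ apart. We use three functions.
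\begin{itemize}
\item The function $\rho(z)$ depends on the distance from $z$ to the nearest center. It equals $B$ up to distance $B/(2n)$, equals $10B$ from distance $B/n$ onwards, and is affine in between.
\item The function $\alpha(v)$ equals $0$ for $|v|\le3B$, equals $1$ for $|v|\ge5B$, and is affine in $|v|$ in between.
\item For $u\in\{0,1/n,\dots,1\}$, the function $\sigma_u:\Real^2\to[-1,1]$ is $(n/B)$-Lipschitz. It equals $-1$ on the first $nu$ discs and $+1$ on the others.
\end{itemize}
Given a time $T$, a $1$-Lipschitz function $\phi$ and a sequence $(u_j)$, set $x_0=0$ and
\[
a_j(v,z)=\begin{cases}(2v,0),&j\le T,\\(\phi(v),0),&j=T+1,\\(8B\alpha(v)\sigma_{u_j}(z),0),&j\ge T+2,\end{cases}
\qquad
h_j(v,z)=\begin{cases}v,&j\le T,\\\operatorname{sgn}(v)\alpha(v)\rho(z),&j\ge T+1.\end{cases}
\]
These maps have Lipschitz constants $O(1)$, so \aL\ holds, and \aT\ holds because the increments are standard Gaussian. For $j>T$ we have $\alpha=|h_j|/\rho$ and $\rho\ge B$. It follows that, for every $j$,
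\[
|a_{j+1}(x)-a_{j+1}(x')|\le C\big(|h_j(x)-h_j(x')|+|z-z'|\big).
\]
The $z$-component of any sequence at time $j$ is a component of its increment at time $j$. This proves \aO\ with $r=3$, and $L$ depends only on $K$.

\medskip
\emph{Step 2: losing track.} Keep $M$ fixed and consider first $T=\infty$. Let $d_j$ be the distance from the $v$-coordinate of the signal to the interval spanned by the $v$-coordinates of the particles. Then $d_{j+1}\ge2d_j-\varepsilon_{j+1}$, where $\varepsilon_{j+1}$ is the modulus of the signal's $v$-increment plus the largest modulus of a particle's $v$-increment. These variables are i.i.d.\ and integrable. So there is $d_*$ such that, whenever $d_j\ge d_*$, the distance tends to infinity with conditional probability at least $1/2$.

If $D_j\le D$, a single large signal increment gives $d_{j+1}\ge d_*$, with a conditional probability bounded below in terms of $D$ and $M$. By Lemma \ref{lmDiam} and Fatou's lemma, $\liminf_jD_j<\infty$ almost surely. L\'evy's zero--one law now shows that $d_j\to\infty$ almost surely. The $v$-coordinate alone is the model of Remark \ref{rmLost}.

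Cut the line into cells of length $\ell$ with a uniformly random offset. Give each cell the value $0$ or $8B$ by an independent fair coin, and join adjacent values by ramps of slope at most $1$ and length $8B$. This defines a random $1$-Lipschitz function $\phi$ when $\ell>8B$.

Let $\mathcal E$ be the event that, at time $T$, the function $\phi$ vanishes at the signal and equals $8B$ at all particles. Take $\ell$ much larger than $B+\sup_j\E D_j$, and then $T$ so large that $d_T>\ell$ with high probability. The probability of $\mathcal E$ is then close to $1/4$. Fix a realization of $\phi$ with $\Pp(\mathcal E)\ge1/5$.

\medskip
\emph{Step 3: imitating uniform ranks.} Condition on $\mathcal E$ and let $t=T+W+1$. At each time in $\{T+1,\dots,t\}$, the following hold except with probability $O(M^{-1/8})$: all $v$-increments of the signal and the particles are at most $3B$ in modulus, and the noises of the actual and fictitious observations are smaller than $B/2$ in modulus. As long as this is so, the signal has output $0$ and $|Y_j|<B/2$.

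We show by induction, with a further failure probability $O(M^{-1/8})$ per step, that the particles at time $j$ form two classes whose $v$-coordinates are $-8B$ and $+8B$ plus an increment, and that each class is either empty or of size at least $M/(2n)$. This is true at time $T+1$.

Within a class, the outputs are $-\rho(z)$ or $+\rho(z)$, according to the class. The $z$-components are i.i.d.\ standard Gaussian and independent of $Y_j$ and of the $v$-increments. Divide the likelihood by its value at $\rho=B$. The resulting function of $z$ takes values in $[0,1]$ and is invariant under rotation by $2\pi/n$. Outside the discs it is at most
\[
\exp\big(-(9.5^2-1.5^2)B^2/2\big)=M^{-44}.
\]
It equals $1$ on the concentric discs of radius $B/(2n)$, each of which has Gaussian measure at least $M^{-1/2}$ for large $M$.

For a nonempty class, the sums of this function over the particles in $O_1,\dots,O_n$ thus have a common mean of at least $M^{1/2}/(2n)$. By Chernoff's bound, each sum equals this mean times $1+O(M^{-1/8})$, with the required probability. Combining the classes, each disc carries normalized weight $1/n+O(M^{-1/8})$, and the particles outside the discs carry weight at most $M^{-43}$.

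With the required probability, all parents therefore lie in the discs, and the negative class at time $j+1$ contains a fraction $u_{j+1}+O(M^{-1/8})$ of the particles. A class whose nominal fraction is zero is empty. This completes the induction.

On these events, a fictitious observation is below $Y_j$ exactly when it comes from the negative class. So, given $\mathcal E$, the law of the ranks at times $T+2,\dots,t$ is within $O(WM^{-1/8})=o(1)$ in total variation of the product of the laws $\mathrm{Bin}(K,u_j)$. Averaging this product over i.i.d.\ $u_j\sim\kappa$ gives the uniform law on $\{0,\dots,K\}^W$. Hence some deterministic sequence $(u_j)$ puts the ranks in $\mT$ with conditional probability at least $1/2-o(1)$.

\medskip
\emph{Step 4: the error.} Let $J=(-B/2,B/2)$. With probability at least $1/10-o(1)$, the ranks are in $\mT$, $Y_t\in J$, and all particle outputs at time $t$ have modulus at least $B$. The last property gives $\int_J\hat p_t\le M^{-1/8}$. On the other hand, $p_t$ is the conditional density of $Y_t$, so
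\[
\Pp\Big(Y_t\in J,\ \int_Jp_t\le\tfrac1{20}\Big)\le\tfrac1{20}.
\]
With probability at least $1/20-o(1)$, the ranks are therefore in $\mT$ and $\|\hat p_t-p_t\|\ge1/20-o(1)$. Taking $M_0$ large completes the proof. \hfill$\square$

\end{document}
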